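# Regret Bounds for Profit Maximization in Multilateral Trade: Three Rates for Any Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilateral trade is the task of closing a deal that needs the consent of $n$ agents with private valuations. In each of $T$ rounds, a broker posts one price per agent and learns only whether everybody accepted. For two independent agents, Brüstle, Di Gregorio, Fusco and Leonardi proved that the minimax regret for profit is $\tilde\Theta(\sqrt T)$ under monotone hazard rates (MHR) and $\tilde\Theta(T^{3/5})$ under regularity. For more agents, the best general bound is $T^{3/4}\log^{O(n)}T$.

We determine the optimal exponent for every $n$ along the whole scale of generalized concavity, and we allow correlation. The agents form independent groups, and in each group the acceptance probability raised to the power $-\kappa$ is convex. The exponent is always $1/2$, $3/5$ or $2/3$, and we locate the transitions exactly. Regret and running time are polynomial in $n$.

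In particular, any number of independent regular agents can be priced with regret $\tilde O(T^{3/5})$. Correlated agents whose *joint* distribution is regular can be priced with regret $\tilde O(\sqrt T)$. This covers all log-concave distributions.

## 1 Introduction

Many transactions need several parties to agree at once: a developer assembles adjacent plots, a manufacturer buys complementary inputs, or a group of buyers funds a shared project. The simplest mechanism for a broker is to post a price to each party and close the deal if all of them accept. A broker who does not know the distribution of valuations must learn these prices, possibly from nothing more than which deals closed.

With one buyer, the minimax regret is $\tilde\Theta(T^{2/3})$ in general and $\tilde\Theta(\sqrt T)$ for regular or MHR distributions [12, 15, 17]. Brüstle et al. [3] treated one seller and one buyer. They recovered $T^{2/3}$ in general and $\sqrt T$ for independent MHR agents, but found that two independent regular agents require $T^{3/5}$.

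This raises three questions. Does the exponent keep growing as agents are added? Is independence needed for fast rates? And which property of the market decides whether $\sqrt T$ is attainable?

### 1.1 Our Results

Call a group of agents *$\kappa$-regular* if the probability $P(p)$ that they all accept prices $p$ makes $P^{-\kappa}$ convex. The limits $\kappa=0$ and $\kappa=\infty$ mean that $P$ is log-concave and quasiconcave, respectively. For one agent, $\kappa=0$ is MHR, $\kappa=1$ is regularity, and $\kappa=\infty$ is no restriction.

**Theorem 1.1.** *Fix $\kappa\in[0,\infty]$ and a partition of $n$ agents into independent $\kappa$-regular groups. Let $T^\beta$ be the corresponding rate in Table 1. For all sufficiently large $T$, the minimax regret with one-bit feedback lies between $c_\kappa T^\beta$ and $C_\kappa(n\log T)^CT^\beta$, where $c_\kappa>0$ and $C$ is universal. The upper bound is attained in time polynomial in $n$ and $T$.*

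| | $\kappa=0$ | $0<\kappa\le1$ | $1<\kappa<\infty$ | $\kappa=\infty$ |
|---|---|---|---|---|
| One group | $\sqrt T$ | $\sqrt T$ | $T^{3/5}$ | $T^{2/3}$ |
| Two or more groups | $\sqrt T$ | $T^{3/5}$ | $T^{3/5}$ | $T^{2/3}$ |

*Table 1: Minimax rates. The upper bounds are Theorems 4.1, 5.1 and 6.1. The lower bounds are in Section 7.*

The theorem answers the three questions.

- **The exponent stops growing at two agents.** Any number of independent regular agents has the rate $T^{3/5}$, although the broker never learns who refused.
- **Independence is unnecessary.** If $1/P$ is convex, which we call *joint regularity*, then the rate is $\sqrt T$. To our knowledge this is new even for bilateral trade with truncated correlated Gaussian valuations.
- **Both thresholds are sharp.** On this scale, $\sqrt T$ ends at regularity for one group and at MHR for several. The separation in [3] reflects the fact that independent composition preserves log-concavity but does not preserve joint regularity.

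Our algorithms know $\kappa$ and the partition, and we do not optimize $C$. As in [3], prices with a negative margin are allowed, and their losses count toward regret. We make no claim about arbitrary correlation or adversarial valuations.

### 1.2 Challenges

**Finding a region that is safe to explore.** The algorithms of [3] first estimate profit on a whole grid, using independence. We have neither a small grid nor independence within a group. The profitable prices may form a thin set of exponentially small volume.

**Too many convex problems.** For regular agents, [3] writes profit as a maximum of tractable objectives, indexed by a parameter that balances the two sides. With one parameter per additional agent, a grid over these objectives suggests the exponent $(n+1)/(n+3)$. Reaching $3/5$ requires sharing information among exponentially many local optima.

### 1.3 Related work

**Learning posted prices in trade.** Castiglioni, Lunghi and Marchesi prove the $T^{3/4}\log^{O(n)}T$ bound for arbitrary distributions [5]. In [6] they obtain $\tilde O(T^{2/3})$ for stochastic bilateral trade and ask whether it extends to more agents. Bacchiocchi et al. [1] treat multilateral trade with finite supports. The closest work is [3]. We take from it the use of convexity, crossed prices, a waiting-time estimator due to DeGroot [9], and the plan of the lower bound.

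**Pricing and distributional structure.** Generalized concavity is classical in probability [2, 16] and economics [4, 10]. For one agent and $\kappa\le1$, our class is the $(1-\kappa)$-strongly regular class of [8]. Chen et al. [7] obtain $\tilde\Theta(T^{3/5})$ for one price offered to two competing MHR buyers. They maintain witnesses within $\sqrt\varepsilon$ of the optimum and use approximate concavity on short intervals. Section 6 uses a multi-agent form of that scheme.

**Optimization.** Lemma 3.2 is related to optimization with membership oracles [13]. Its proof uses Lenstra's simplex rounding [14] and the gradient estimator of [11]. Lemma 6.4 follows the experimental-design approach to linear bandits; see [18] for gap-dependent, oracle-based designs.

## 2 The Learning Model

In round $t$, a valuation vector $v_t\in[0,1]^n$ is drawn independently from an unknown distribution. The learner posts $p_t\in[0,1]^n$ and observes only whether $v_t\ge p_t$ coordinatewise. If so, it earns $\langle\mathbf 1,p_t\rangle-c$, where $c\in[0,n]$ is known. A seller with cost $s$ who is offered $x$ is encoded by the value $1-s$ and the price $1-x$, and adds one to $c$. Bilateral trade is the case $n=2$, $c=1$.

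Define the normalized *margin*, the trade probability and the normalized profit by
$$g(p)=\frac{\langle\mathbf 1,p\rangle-c}{n},\qquad P(p)=\Pr(v\ge p),\qquad \mu(p)=g(p)P(p).$$
Since $P$ is upper semicontinuous and $g(\mathbf 1)\ge0$, the function $\mu$ has a maximizer $p^\star$ with value $\mu^\star\ge0$. Write $g^\star=g(p^\star)$. When $\mu(p)>0$, write $\Delta(p)=\log(\mu^\star/\mu(p))$. The regret is
$$R_T=n\sum_{t=1}^T\mathbb E[\mu^\star-\mu(p_t)].$$
Minimax regret refers to the worst case over distributions in the class and over $c$.

**Distributional assumptions.** The agents are partitioned into $k$ independent groups. From now on, $p_j$ is the *block* of prices of group $j$, and $p_{-j}$ is its *context*, the prices of all other groups. Thus
$$P(p)=\prod_jP_j(p_j),\qquad g(p)=\sum_jy(p_j)-\frac cn,\qquad\text{where } y(p_j)=\frac{\langle\mathbf 1,p_j\rangle}n.$$
We write $P_{-j}(z)$ for the probability that a context $z$ is accepted.

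**Definition 2.1.** Group $j$ is *$\kappa$-regular*, for $0<\kappa<\infty$, if $P_j^{-\kappa}$ is convex as a function with values in $[1,\infty]$. It is *$0$-regular* if $-\log P_j$ is convex, and *$\infty$-regular* if all superlevel sets of $P_j$ are convex.

The classes grow with $\kappa$, and atoms are allowed. They contain the following correlated families.

- Every log-concave distribution is $0$-regular [16].
- A multivariate Student distribution with $\nu$ degrees of freedom, conditioned on the cube, is $(1/\nu)$-regular [2].
- Suppose the agents are independent and MHR given a common shock that multiplies all their hazard rates. Then $P_j$ is a nonincreasing function of a sum of convex functions, so the group is $\infty$-regular for any law of the shock.

**Conventions.** We allow prices in $\mathbb R^n$. If a coordinate exceeds one, the feedback is known to be zero and no round is used. Negative coordinates are raised to zero before posting, which preserves the feedback and cannot lower profit. In particular, $\mu\le\mu^\star$ on $\mathbb R^n$, and $g\le1$ wherever $P>0$.

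The *cost* of a routine is the sum of $\mu^\star-\mu(p)$ over its rounds when it is run to completion. The terms are nonnegative, so stopping at the horizon only helps. We assume $T\ge3$ and write $X\lesssim Y$ for $X\le C_\kappa(n\log T)^CY$. The function $\operatorname{clip}$ truncates to $[0,1]$.

All accuracies, radii and probability floors below are at least inverse polynomial in $nT$. Put $L=C'_\kappa\log(nT)$. Each randomized step fails with conditional probability $O(e^{-L})$, and until a failure occurs there are only polynomially many steps. For large $C'_\kappa$, the *clean event* that no step fails has probability at least $1-1/T$. Its complement adds $O(n)$ to the regret. All lemmas are stated on the clean event. Running time counts real arithmetic operations, and exploration is abandoned if it exceeds its time bound.

## 3 Technical Overview

### 3.1 Two Tools

The first tool estimates a trade probability and gives up early if that probability is too low. It is proved in Appendix A.

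**Lemma 3.1 (Probe).** *Given prices $p$, a floor $u>0$ and a precision $\theta\in(0,1]$, one can compute $\hat P\ge u$ with $|\log\hat P-\log\max\{P(p),u\}|\le\theta$, at cost*
$$\lesssim\frac{(\mu^\star/u-g(p))_+}{\theta^2}+\frac{g(p)_+}{\theta}.$$

The second tool optimizes over an unknown convex set. Its required precision depends only logarithmically on the conditioning $R/r$. This matters because $R/r$ will be polynomial in $T$. It is proved in Section 4.4.

**Lemma 3.2 (Quasiconvex programming).** *Let $\psi:\mathbb R^d\to[0,1]$ have convex sublevel sets, vanish on a known ball $B(x_0,r)$, and equal one outside $B(x_0,R)$. Let $\ell$ be a known affine function that is nonnegative on $\{\psi<1\}$. For some $M=\operatorname{poly}(d,\log(2R/r),L)$, using at most $M$ evaluations of $\psi$ with arbitrary errors of size at most $1/M$, one can find $\hat x$ with*
$$\psi(\hat x)<1,\qquad \ell(\hat x)\ge\tfrac78\sup\{\ell(x):\psi(x)=0\}.$$

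### 3.2 The Upper Bounds

**Quasiconcave distributions.** For each level of acceptance probability, maximizing a group's total price is a convex problem. We start it from the solution at a slightly higher probability. This start can be poor, but the losses telescope over the levels. Accuracy $\varepsilon$ therefore costs about $\varepsilon^{-2}$, which gives $T^{2/3}$.

**Jointly regular distributions.** Profit is at least $m>0$ exactly where $m/P-g\le0$, and this function is convex. Halving its value from $\delta$ to $\delta/2$ costs about $1/\delta$. Accuracy $\varepsilon$ therefore costs about $\varepsilon^{-1}$, which gives $\sqrt T$.

**Independent regular groups.** For finite $\kappa$, the same method optimizes one group over a margin window of relative width $\sqrt\varepsilon$. Exchanging a block between two near-optimal vectors shows that each group needs only about $\varepsilon^{-1/2}$ windows. Their solutions form a menu for that group. Solutions found in different contexts can be combined with only a second-order loss. Finally, $\log P$ is exactly linear in the choice of menu entries, so the best combination can be learned at the same cost $\varepsilon^{-3/2}$. This gives $T^{3/5}$.

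### 3.3 The Separations

Beyond each threshold, some instance has a continuum of optimal prices and satisfies the convexity constraint strictly. It can then hide a bump of width $w$ and height of order $w^2$. This forces regret $T^{3/5}$.

## 4 $\tilde O(T^{2/3})$ Regret for Quasiconcave Distributions

**Theorem 4.1.** *If every group is $\infty$-regular, a polynomial-time algorithm has $R_T\lesssim T^{2/3}$.*

### 4.1 Solving One Level

For $a\ge0$, let $h_j(a)=\sup\{y(q):P_j(q)\ge e^{-a}\}$. Put $h_j(a)=0$ for $a<0$. The function $h_j$ is nondecreasing with values in $[0,1]$.

Fix a tolerance $r\in(0,1)$. A block $q$ *solves level $a$ with slack $\sigma$* if
$$P_j(q)\ge\min\{1,e^{-a-\sigma}\},\qquad y(q)\ge h_j(a)-r.$$
Negative levels are solved by $q=0$.

**Lemma 4.2.** *Let $a\ge0$ and $\sigma\in(0,1]$. Suppose we know a starting block $b$ with $P_j(b)\ge e^{-a}$ and $y(b)\ge-1$, a context $z$, and a number $\hat\omega\in[\omega,\omega+\sigma/2]$, where $\omega=-\log P_{-j}(z)$. Then level $a$ can be solved with slack $\sigma$ at cost*
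$$\lesssim\frac{(\mu^\star e^{a+\omega+\sigma}-g(b,z)+r)_+}{\sigma^2}+\frac1\sigma.$$

*Proof.* Let $d$ be the size of the group, $J=\lceil\log(4/r)\rceil$, and $u_i=\exp(-a-\hat\omega-i\sigma/(2J))$. Starting from $b^0=b$, we construct blocks with $P(b^i,z)\ge u_i$. Given $b^i$, define
$$\ell(q)=y(q)-y(b^i)+r,\qquad \psi(q)=\operatorname{clip}\Big(\frac{2J}\sigma\log\frac{u_i}{P(q,z)}\Big)\ \text{ if }\ell(q)\ge0,$$
and $\psi(q)=1$ otherwise.

The sublevel sets of $\psi$ are convex, and $\psi$ vanishes on the cube $b^i-[0,r]^d$. Where $\psi<1$ we have $q\le\mathbf 1$ and $y(q)\ge-2$, so $q\in[-3n,1]^d$. Apply Lemma 3.2, and let $b^{i+1}$ be whichever of its output and $b^i$ has larger $y$. Since $\psi<1$ at both, $P(b^{i+1},z)\ge u_{i+1}$.

Every $q$ with $P_j(q)\ge e^{-a}$ and $\ell(q)\ge0$ has $\psi(q)=0$. Hence the deficits $e_i=(h_j(a)-y(b^i))_+$ satisfy $e_{i+1}\le(e_i+r)/8$. As $e_0\le2$, we get $e_J\le r$. Also $u_J\ge e^{-a-\omega-\sigma}$, so $b^J$ solves the level.

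To evaluate $\psi$ where $\ell\ge0$, we probe with floor $u_J$ and precision $\sigma/(2JM)$. The margin there is at least $g(b,z)-r$, so Lemma 3.1 gives the cost. ∎

### 4.2 The Algorithm

The parameters are $\varepsilon\in(0,1)$ and powers of two $\theta_{\min}\le\theta_0\le1/k$. Set $r=\varepsilon\theta_{\min}/(4k)$ and $A=\lceil\log(1/\varepsilon)\rceil$.

There is one phase for each width $\theta=\theta_0,\theta_0/2,\dots,\theta_{\min}$. A *cell* of a group is an interval $I=[a-\theta,a]\subseteq[0,A]$ with $a\in\theta\mathbb Z$. In the first phase all cells are active. Later, the active cells are the halves of the previous survivors. Each phase has four steps.

1. **Solve.** For each active cell $I$, compute blocks $q_I$ and $b_I$ that solve levels $a$ and $a-2\theta$ with slack $\theta/2$. The first phase uses start $0$ and context $0$. Later phases use the block $b_{I'}$ and context $z_{I'}$ of the parent cell $I'$.

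2. **Score.** A *selection* consists of one active cell $I_j=[a_j-\theta,a_j]$ per group. Its prices are $q=(q_{I_1},\dots,q_{I_k})$, and its score is $g(q)\exp(-\sum_j(a_j+\theta/2))$. For each cell and each value of $\sum_ja_j$, find a highest-scoring selection that contains the cell and has that sum. This is a knapsack dynamic program. Call these selections *leading*, and let $m$ be the highest score.

3. **Eliminate.** A leading selection is *good* if its score is at least $e^{-2k\theta}\max\{m,\varepsilon\}$. If none is good, post a zero-margin vector from now on. A cell $I$ of group $j$ survives if it lies in a good selection. Fix one such selection, let $z_I$ be its prices for the other groups, and put
$$u_I=\exp\Big(-a_j-\theta-\sum_{i\ne j}(a_i+\theta/2)\Big).$$

4. **Calibrate.** For each survivor, estimate $\omega_I=-\log P_{-j}(z_I)$ using
$$\omega_I=\omega_{I'}+\log P(q_I,z_{I'})-\log P(q_I,z_I).$$
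Probe these two vectors with floors $u_{I'}$ and $u_I$, at precision $\theta_{\min}/(16F)$, where $F$ is the number of phases. In the first phase, take $z_{I'}=0$, $\omega_{I'}=0$ and $u_{I'}=u_I$.

After the last phase, commit to the prices of a good selection.

We check that Lemma 4.2 applies in Step 1. The children of $[a-\theta,a]$ need levels at least $a-3\theta/2$, and the parent's block satisfies $P_j(b_{I'})\ge\min\{1,e^{-(a-3\theta/2)}\}$. So the starts are valid. Both floors in Step 4 lie below the true probabilities, so the accumulated calibration error is at most $\theta_{\min}/8$. Adding $\theta_{\min}/8$ to the estimate gives a valid $\hat\omega$.

### 4.3 Proving the Regret Bound

**Lemma 4.3.** *The score of a good selection is at most its profit and at least $e^{-4k\theta}\mu^\star$. If $\mu^\star\ge\varepsilon$, then in every phase $m\ge e^{-2k\theta}\mu^\star$, and each level $a_j^\star=-\log P_j(p_j^\star)$ lies in a surviving cell.*

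*Proof.* A positive score is at most the profit, because $P_j(q_{I_j})\ge e^{-a_j-\theta/2}$. If $\mu^\star<\varepsilon$, the lower bound follows from the definition of a good selection.

Suppose $\mu^\star\ge\varepsilon$. Then $a_j^\star\le A$ and $g^\star\ge\varepsilon$. By induction, each $a_j^\star$ lies in an active cell. These cells form a selection with score at least
$$(g^\star-kr)P(p^\star)e^{-3k\theta/2}\ge e^{-2k\theta}\mu^\star.$$
For each of its cells, the leading selection with the same level sum scores at least as much. That selection is good, because $\max\{m,\varepsilon\}\le\mu^\star$. All the claims follow. ∎

*Proof of Theorem 4.1.* Take $\varepsilon=T^{-1/3}$. Let $\theta_0$ and $\theta_{\min}$ be the largest powers of two not exceeding $1/k$ and $\varepsilon/k$.

Step 1 of the first phase costs $\lesssim1/\varepsilon$ by Lemma 4.2. For a surviving cell $I=[a-\theta,a]$ of group $j$, define
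$$\Gamma_I=h_j(a+\theta)-h_j(a-2\theta)+k\theta.$$
Lemma 4.3 gives $\mu^\star/u_I\le e^{5k\theta}g(q_I,z_I)$. Moreover, $g(q_I,z_I)\le1$ and $y(q_I)\le h_j(a+\theta)$. Therefore every block $x$ with $y(x)\ge h_j(a-2\theta)-2r$ satisfies
$$\mu^\star/u_I-g(x,z_I)\le O(k\theta)+y(q_I)-y(x)\le O(\Gamma_I).$$

The context $z_I$ is used in at most four calls to Lemma 4.2 and three calibration probes. The display applies to all of them. Since $\Gamma_I\ge\theta_{\min}$, they cost $\lesssim\Gamma_I/\theta_{\min}^2$. Within a phase the differences of $h_j$ telescope, and each group has at most $A/\theta$ cells. Hence
$$\sum_I\Gamma_I\le k(3+kA)\lesssim1.$$

There remain $\lesssim1$ calibration probes with context $0$. Each costs $\lesssim\theta_{\min}^{-2}$, because $\mu^\star/u_I=O(1)$ and the margin is at least $-2$.

Exploration thus costs $\lesssim\varepsilon^{-2}$. By Lemma 4.3, every later round costs at most $4\varepsilon$, including when no selection was good. So $R_T\lesssim\varepsilon^{-2}+\varepsilon T$. ∎

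The first phase also initializes our faster algorithms.

**Definition 4.4.** A *witness set of accuracy $\eta$* is a finite set $W$ of price vectors, together with a number $m$, such that:

1. $m\le\mu^\star\le e^\eta m$, and $\Delta(b)\le\eta$ for all $b\in W$;
2. for each group $j$, some $b\in W$ has $|y(b_j)-y(p_j^\star)|\le\sqrt\eta\,g^\star$ and $|g(b)-g^\star|\le\sqrt\eta\,g^\star$.

**Lemma 4.5 (Initialization).** *Fix a constant $\eta_0\in(0,1/100]$. At cost $\lesssim1/\varepsilon$, one can either certify $\mu^\star\le2\varepsilon$, or certify $\mu^\star\ge\varepsilon$ and find a witness set of accuracy $\eta_0$ and size $\lesssim1$.*

*Proof.* Run Steps 1–3 once, with $\theta$ the largest power of two not exceeding $\eta_0/(4k)$. If $m<\varepsilon$, Lemma 4.3 gives $\mu^\star\le2\varepsilon$. Otherwise $\mu^\star\ge m\ge\varepsilon$. Let $W$ consist of the prices of the good selections. Lemma 4.3 gives the first property.

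For the second, take the good selection $b$ produced for group $j$ in the proof of that lemma. It has $y(b_j)\ge y(p_j^\star)-r$ and $g(b)\ge g^\star-kr$. It also satisfies
$$P_j(b_j)\ge e^{-3\theta/2}P_j(p_j^\star),\qquad P(b)\ge e^{-3k\theta/2}P(p^\star).$$
Neither $(b_j,p^\star_{-j})$ nor $b$ earns more than $p^\star$. Hence $y(b_j)-y(p_j^\star)$ and $g(b)-g^\star$ are both at most $(e^{3k\theta/2}-1)g^\star\le\eta_0g^\star$. ∎

### 4.4 Proof of the Quasiconvex Programming Lemma

**Step 1: Well-rounded sets.** Let $K_0\subseteq\dots\subseteq K_J$ be convex, with $B(0,1)\subseteq K_0$ and $K_J\subseteq B(0,\rho)$. Suppose that for each $i<J$ we have a test that accepts every point of $K_i$ and rejects every point outside $K_{i+1}$. We show that, for a large enough $J=\operatorname{poly}(d,\rho)$ and any unit vector $e$, polynomially many tests find
$$x\in K_J\quad\text{with}\quad\langle e,x\rangle\ge\tfrac78h,\qquad\text{where }h=\sup_{K_0}\langle e,\cdot\rangle\in[1,\rho].$$

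The gauges $\gamma_i(x)=\inf\{t>0:x/t\in K_i\}$ are convex and $1$-Lipschitz, and they lie in $[0,\|x\|]$. For $x\ne0$, apply test $i$ to $x/t$ for $t=\|x\|/J,2\|x\|/J,\dots,\|x\|$. The smallest accepted value $t_i$ satisfies
$$\gamma_{i+1}(x)\le t_i\le\gamma_i(x)+\|x\|/J.$$
A single $t_i$ may be a poor estimate, but the errors telescope. The average $\hat\gamma(x)$ of the $t_i$ is within $\|x\|/J$ of the convex function $\gamma(x)=\frac1J\sum_{i<J}\gamma_i(x)$.

On $X=\{x:\langle e,x\rangle=1,\ \|x\|\le\rho\}$ we have $\min\gamma\le\min\gamma_0\le1/h$. Run $N$ steps of projected stochastic gradient descent on $X$ with the estimates $(d/\sigma)\hat\gamma(x+\sigma U)U$. Here $U$ is uniform on the unit sphere and $\sigma=1/(100\rho)$.

With $\gamma$ in place of $\hat\gamma$, this estimate is unbiased for the gradient of the average of $\gamma$ over a ball of radius $\sigma$ [11]. That average is convex and within $\sigma$ of $\gamma$. Our estimates have norm $O(d\rho/\sigma)$ and bias $O(d\rho/(\sigma J))$. The average iterate $\bar x$ therefore satisfies
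$$\mathbb E\,\gamma(\bar x)-\min_X\gamma\le2\sigma+O\Big(\frac{d\rho^2}{\sigma}\Big(\frac1{\sqrt N}+\frac1J\Big)\Big)\le\frac1{32\rho}$$
for polynomially large $N$ and $J\ge16\rho^2$.

By Markov's inequality, $\hat\gamma(\bar x)\le9/(8h)$ with probability at least $1/2$. The point $\bar x/\min_it_i$ was accepted by a test, so it always lies in $K_J$. In the event just described, its objective is at least $8h/9$. Repeat $2L$ times and keep the best point.

**Step 2: Rounding.** Let $S=1+\lceil d\log_2(dR/r)\rceil$. We maintain a level $\tau$ and a simplex $\Sigma\subseteq\{\psi\le\tau\}$. Initially $\tau=0$, and $\Sigma$ is a regular simplex inscribed in $B(x_0,r)$.

Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $\Sigma$, and let $Q=\{x:|\lambda_l(x)|\le4\text{ for all }l\}$. Choose affine coordinates in which $\Sigma$ is regular with inscribed ball $B(0,1)$. Then $Q\subseteq B(0,4d(d+1))$. Step 1 applies to
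$$K_i=Q\cap\{\psi\le\tau+i/(2SJ)\},$$
since evaluations of $\psi$ with error below $1/(4SJ)$ provide the tests. Run it for each objective $\pm\lambda_l$.

If some output has $|\lambda_l|\ge2$, substitute it for vertex $l$, increase $\tau$ by $1/(2S)$, and repeat. This at least doubles the volume of $\Sigma$. The first simplex contains a ball of radius $r/d$, and all of them lie in $B(x_0,R)$. So there are fewer than $S$ substitutions, and every level used is at most $1/2$.

Otherwise, we claim that $\{\psi\le\tau\}\subseteq Q$. If not, convexity gives a point of $K_0$ with $\pm\lambda_l=4$ for some $l$. Since $|\lambda_l(0)|\le1/2$, Step 1 would then have returned a point with $\pm\lambda_l\ge\frac78\cdot4-\frac1{16}>2$.

Thus $K_0\supseteq\{\psi=0\}$. One more call to Step 1, with objective $\ell$, returns $\hat x$ with $\psi(\hat x)\le1/2$ and
$$\ell(\hat x)\ge\tfrac78\sup_{K_0}\ell+\tfrac18\ell(0).$$
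As $\ell(0)\ge0$, Lemma 3.2 follows. ∎

## 5 $\tilde O(\sqrt T)$ Regret for Jointly Regular Distributions

**Theorem 5.1.** *If $1/P$ is convex, a polynomial-time algorithm has $R_T\lesssim\sqrt T$.*

This covers one group with $\kappa\le1$. It also covers any number of $0$-regular groups, since a product of log-concave functions is log-concave.

### 5.1 Optimizing over a Margin Window

We state the subroutine for any $\kappa\in[1,\infty)$, since Section 6 needs it too. Fix a $\kappa$-regular group of size $d$, a context $z$, a scale $G>0$, a width $w\in(0,1]$ and a target profit $m>0$. Define
$$t(q)=\frac{g(q,z)}G,\qquad Y(q)=\frac m{G\,P(q,z)},\qquad \xi=\frac{(1+w)^\kappa-1}\kappa-w.$$
Then $\mu(q,z)=m\,t/Y$. The term $\xi$ is $O_\kappa(w^2)$, and it vanishes when $\kappa=1$. Since $Y^\kappa$ is convex and $t$ is affine, the following function is convex:
$$\phi(q)=\max\Big\{\frac{Y^\kappa-1}\kappa-(t-1)-\xi,\ \ 1-t,\ \ t-1-w,\ \ 0\Big\}.$$

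**Lemma 5.2 (Window).** *Let $\alpha\in(0,1/4]$ with $\alpha\ge\xi$, and suppose we know a block $b$ with $\phi(b)\le1/4$. There is a routine that either reports failure or returns $q$ with*
$$t(q)\in[1-\alpha,1+w+\alpha],\qquad\mu(q,z)\ge(1-2\alpha)m.$$
*It succeeds whenever some block has $t\in[1,1+w]$ and profit at least $m$. Its cost is always*
$$\lesssim G\,\frac{\alpha+(\mu^\star/m-1)_+}{\alpha^2}.$$

*Proof.* Bernoulli's inequality gives
$$\phi\ge Y-t-\xi.\tag{1}$$
So $\phi\le\alpha$ implies $t\in[1-\alpha,1+w+\alpha]$ and $t/Y\ge t/(t+2\alpha)\ge1-2\alpha$. Conversely, $t\in[1,1+w]$ and $Y\le t$ imply $\phi=0$, because $(t^\kappa-1)/\kappa-(t-1)$ is nondecreasing for $t\ge1$.

We repeatedly halve an upper bound on $\phi$ until it is at most $\alpha$. Suppose $\phi(b)\le\delta$, where $\alpha<\delta\le1/4$. On $\mathbb R^{d+1}$, define
$$\ell(q,\tau)=3-\tau,\qquad\psi(q,\tau)=\operatorname{clip}\big(8(\phi(q)/\delta-\tau)\big)\ \text{ if }\tau\in[0,3],$$
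and $\psi=1$ otherwise. The sublevel sets of $\psi$ are convex.

On the cube $b-[0,\delta G]^d$, we have $Y\le Y(b)$ and $|t-t(b)|\le\delta$, so $\phi\le2\delta$. Thus $\psi$ vanishes on this cube times $[2,3]$. Where $\psi<1$, the margin is nonnegative and all prices are at most one, so $q\in[-2n,1]^d$.

Lemma 3.2 returns $(q,\tau)$ with $\phi(q)<(\tau+1/8)\delta$. If $\tau\le3/8$, then $\phi(q)\le\delta/2$ and we continue from $q$. Otherwise we report failure. If $\phi$ has a zero, the lemma guarantees $3-\tau\ge21/8$, so there is no failure.

It remains to evaluate $\psi$, which depends on $q$ only through $\min\{\phi,4\delta\}$. No sampling is needed unless $t\in[1-4\delta,1+w+4\delta]\subseteq[0,3]$. In that case let $\bar Y=t+5\delta\in[1,5]$. By (1), replacing $Y$ by $\min\{Y,\bar Y\}$ does not change $\min\{\phi,4\delta\}$. The latter is a $5^\kappa$-Lipschitz function of $\log\min\{Y,\bar Y\}$.

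A probe with floor $u=m/(G\bar Y)$ and precision $\delta/(8\cdot5^\kappa M)$ therefore suffices. For this probe, $g\le3G$ and
$$\mu^\star/u-g=G\big(\bar Y\mu^\star/m-t\big)\le5G\big(\delta+(\mu^\star/m-1)_+\big).$$
Lemma 3.1, summed over the $\lesssim1$ probes, gives the cost. ∎

### 5.2 Proving the Regret Bound

*Proof of Theorem 5.1.* Treat all agents as one group. Apply Lemma 4.5 with $\varepsilon=T^{-1/2}$ and $\eta_0=1/100$. If it certifies $\mu^\star\le2\varepsilon$, post a zero-margin vector from then on. Otherwise it returns $W$ and $m$. Put $G_b=\frac23g(b)$ for $b\in W$. Some $b\in W$ has $g^\star\in[G_b,2G_b]$.

We keep $W$ fixed and maintain $m\le\mu^\star\le e^\eta m$ for $\eta=\eta_0,\eta_0/2,\dots$. In phase $\eta$, run Lemma 5.2 from each $b\in W$ with $G=G_b$, $w=1$, $\alpha=\eta/16$, and each target $m'=me^{i\eta/8}$ for $i=0,\dots,8$. Here $\xi=0$. The start is valid, since $t(b)=3/2$ and $Y(b)\le\frac32e^{2\eta_0}$. The phase costs $\lesssim1/\eta$.

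The largest target not exceeding $\mu^\star$ succeeds for some $b$. Let $m'$ be the largest successful target and $q$ its output. Then
$$\mu^\star\ge\mu(q)\ge(1-\eta/8)m'\ge e^{-\eta/2}\mu^\star.$$
So $(1-\eta/8)m'$ can serve as the next $m$. After the first phase with $\eta\le\varepsilon$, commit to $q$. This gives $R_T\lesssim1/\varepsilon+\varepsilon T$. ∎

## 6 $\tilde O(T^{3/5})$ Regret for Independent Regular Groups

**Theorem 6.1.** *If every group is $\kappa$-regular for some $\kappa<\infty$, a polynomial-time algorithm has $R_T\lesssim T^{3/5}$.*

We may assume $\kappa\ge1$. Fix a small constant $c_0$, and then a small power of two $\eta_0\le10^{-3}$, both depending only on $\kappa$.

Suppose $\mu^\star\ge\varepsilon$, and that we hold a witness set $(W,m)$ whose accuracy $\eta\in[\varepsilon,\eta_0]$ is a power of two. We will build one of accuracy $\eta/4$. Put
$$w=c_0\sqrt\eta/k,\qquad\alpha=c_0\eta/k.$$
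For small $c_0$ we have $\xi\le\alpha\le w$.

Sections 6.1–6.3 are carried out for every power of two $G\in[\varepsilon/2,1]$. Call a price vector *admissible* if its margin lies in $[G/2,4G]$. Call $G$ *correct* if $g^\star\in[G,2G)$.

### 6.1 Crossed Prices and Clusters

Let $p$ and $b$ have positive profit. Put $s=y(p_j)-y(b_j)$ and $s'=g(p)-g(b)-s$. The crossed vectors $(p_j,b_{-j})$ and $(b_j,p_{-j})$ have margins $g(b)+s$ and $g(b)+s'$. By independence, their trade probabilities multiply to $P(p)P(b)$. Hence
$$\mu(p_j,b_{-j})\,\mu(b_j,p_{-j})=\mu(p)\mu(b)\Big(1+\frac{ss'}{g(p)g(b)}\Big).\tag{2}$$

For group $j$, map each admissible $b\in W$ to the point $(y(b_j),\,g(b)-y(b_j))$. Both coordinates are at most one and their sum is positive, so the point lies in $[-1,1]^2$. Tile the plane by squares of side $G\sqrt\eta$. A *$j$-cluster* is a nonempty set of all the witnesses mapped to one square.

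**Lemma 6.2.** *The number of $j$-clusters is $O(1/(G\sqrt\eta))$.*

*Proof.* Suppose two occupied squares lie on the same diagonal of slope one, at least nine steps apart. They contain witnesses with $s,s'\ge8G\sqrt\eta$. Both crossed profits are then positive, and by (2) their product is at least
$$(\mu^\star)^2e^{-2\eta}(1+4\eta)>(\mu^\star)^2.$$
This is impossible. So each of the $O(1/(G\sqrt\eta))$ diagonals has at most nine occupied squares. ∎

### 6.2 Constructing the Menus

Choose a representative $b$ from each $j$-cluster. Run Lemma 5.2 for group $j$, with context $b_{-j}$, start $b_j$ and accuracy $\alpha$, for every pair consisting of:

- a window $[G',(1+w)G']$ from a minimal consecutive cover of $[(1-6\sqrt\eta)g(b),(1+6\sqrt\eta)g(b)]$;
- a target $m'=me^{-40\eta+i\alpha}\le me^\eta$, where $i=0,1,\dots$.

At the start, $t=1+O(\sqrt\eta)$ and $Y\le te^{2\eta}$. Thus $\phi\le1/4$ when $\eta_0$ is small.

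Lower one coordinate of each returned block until its value of $y$ is a multiple of $\alpha G$. This reduces its profit by a factor of at most $e^{O(\alpha)}$. The resulting blocks form the *menu* $\mathcal M_j$. Each entry $e$ has $P_j(e)\ge m/2$ and $y(e)\in[-2,1]$.

There are $\lesssim1$ calls per cluster, and each costs $\lesssim G/\eta$. By Lemma 6.2, the total cost is $\lesssim\eta^{-3/2}$, and the total number of entries is
$$D\lesssim\frac1{G\sqrt\eta}.\tag{3}$$
A *combination* is an element of $\mathcal M_1\times\dots\times\mathcal M_k$.

**Lemma 6.3.** *For the correct $G$, some admissible combination $q^\star$ has $\Delta(q^\star)\le\eta/16$ and $\sum_j|y(q_j^\star)-y(p_j^\star)|\le\sqrt\eta\,g^\star/2$.*

*Proof.* Fix $j$. The witness promised for $j$ in Definition 4.4 is admissible. Let $b$ represent its cluster, and apply (2) with $p=p^\star$. Here $|s|\le3G\sqrt\eta$ and $|s'|\le5G\sqrt\eta$. Both crossed margins are positive, and the last factor in (2) is at least $1-30\eta$. Since neither crossed profit exceeds $\mu^\star$,
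$$\Delta(p_j^\star,b_{-j})\le40\eta.$$
The margin $\gamma_j=g(p_j^\star,b_{-j})$ is within $6\sqrt\eta\,g(b)$ of $g(b)$, and within $5\sqrt\eta\,g^\star$ of $g^\star$.

Consequently, one of the calls has a window containing $\gamma_j$ and a target in $[e^{-\alpha},1]\cdot\mu(p_j^\star,b_{-j})$. That call succeeds. It yields an entry $q_j^\star$ for which $s_j=y(q_j^\star)-y(p_j^\star)$ satisfies $|s_j|=O(wG)$, and
$$\mu(q_j^\star,b_{-j})\ge e^{-O(\alpha)}\mu(p_j^\star,b_{-j}).$$
Cancelling the acceptance probability of the context gives
$$\log\frac{P_j(q_j^\star)}{P_j(p_j^\star)}\ge-O(\alpha)-\log\Big(1+\frac{s_j}{\gamma_j}\Big)\ge-\frac{s_j}{g^\star}-O(\alpha+w\sqrt\eta).$$

Put $x=\sum_js_j/g^\star$, so that $|x|=O(kw)$. Then $\log(g(q^\star)/g^\star)\ge x-x^2$. When we add these inequalities, the first-order terms cancel:
$$\Delta(q^\star)\le O(k\alpha+kw\sqrt\eta+k^2w^2)=O(c_0\eta).$$
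Also $\sum_j|s_j|=O(c_0\sqrt\eta\,g^\star)$. Taking $c_0$ small proves both bounds and admissibility. ∎

### 6.3 Estimating All Combinations

We use the following fact from [3, Section 5.4]; its first half is due to [9]. Let $N$ be the number of trials up to the first success, with success probability $Q$, and let $\mathsf H_i$ be the $i$-th harmonic number. Then $\mathbb E\,\mathsf H_{N-1}=-\log Q$, and $\mathsf H_{N-1}+\log Q$ has subgaussian norm at most $4\sqrt{1-\log Q}$.

**Lemma 6.4.** *In polynomial time and at cost $\lesssim D(1+G/\eta)$, one can assign numbers $\hat\vartheta_e$ to the entries so that $f(q)=\log g(q)-\sum_j\hat\vartheta_{q_j}$ satisfies*
$$|f(q)-\log\mu(q)|\le\max\{\Delta(q),\delta\}/100\tag{4}$$
*with $\delta=\eta$, for every admissible combination $q$.*

*Proof.* **Step 1: A linear model.** For $e\in\mathcal M_j$, let $\vartheta_e=-\log P_j(e)$. If $x_q\in\{0,1\}^D$ indicates the entries of a combination $q$, then $-\log P(q)=\langle x_q,\vartheta\rangle$. Posting one entry with context $0$ corresponds to a unit vector.

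An *observation* posts a price vector until the first trade and records $\mathsf H_{N-1}$. On the clean event it takes at most $2L/P$ rounds, so it costs at most $2L(\mu^\star/P-g)$. We only observe single entries, at cost $\lesssim1$, and admissible combinations with $\Delta(q)\le4$, at cost $\lesssim G\Delta(q)$. In both cases $P=\Omega(\varepsilon)$, so the noise has subgaussian norm $\lesssim1$.

A *design* is a multiset of such vectors, fixed before its fresh observations are taken. Let $V=\sum xx^\top$ over the design. The least-squares error in direction $x$ is a weighted sum of independent centered noises, whose squared weights sum to $\|x\|_{V^{-1}}^2$. By a union bound over at most $D^k+D$ directions, the error is at most $B\|x\|_{V^{-1}}$ for all combinations and entries, for some $B\lesssim1$.

We round the estimates to multiples of $\eta/(400k)$. Every design includes $\lceil k(400B)^2\rceil$ copies of each unit vector. This costs $\lesssim D$ and makes all errors at most $1/200$. By itself it gives (4) with $\delta=1$.

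**Step 2: Halving $\delta$.** Suppose (4) holds for a power of two $\delta>\eta$. For each power of two $\delta'\in[\delta,1]$, define
$$X_{\delta'}=\{q\text{ an admissible combination}:\ \log m-f(q)\le2\delta'\}.$$
By (4) and $m\le\mu^\star\le e^\eta m$, this set contains every admissible combination with $\Delta\le\delta'$, and all its members have $\Delta\le4\delta'$.

In Step 3 we add $\lesssim D/\delta'^2$ members of $X_{\delta'}$ to a new design, so that $\|x_q\|_{V^{-1}}\le\nu:=\delta'/(400B)$ throughout $X_{\delta'}$. Their observations cost $\lesssim DG/\delta'$. We pool the additions for all $\delta'$ into one design. The new error is then at most $\delta'/200$ on each $X_{\delta'}$, and at most $1/200$ everywhere. This gives (4) with $\delta/2$. Summing over $\delta$ and $\delta'$ gives the stated cost.

**Step 3: Building the design.** Membership in $X_{\delta'}$ depends only on $\sum_jy(q_j)$ and $\sum_j\hat\vartheta_{q_j}$. Their partial sums range over grids of polynomial size. Dynamic programming therefore maximizes any linear function of $x_q$ over $X_{\delta'}$.

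If the set is nonempty, draw $L$ standard Gaussian vectors $\zeta$. Find the $q\in X_{\delta'}$ that maximizes $|\langle x_q,V^{-1/2}\zeta\rangle|$ over all of them. With high probability, every such inner product is at most $B'\|x_q\|_{V^{-1}}$ for some $B'\lesssim1$. Also, for the member of largest norm, one inner product is at least a third of that norm. Hence the $q$ we found has norm within a factor $3B'$ of the largest.

If its norm is below $\nu/(3B')$, stop. Otherwise add it to the design and repeat. Each addition multiplies $\det V$ by at least $1+\nu^2/(3B')^2$, while $1\le\det V\le(\operatorname{tr}V)^D$ and the trace grows by only $k$. So there are $\lesssim D/\delta'^2$ additions. ∎

### 6.4 Regret Bound

*Proof of Theorem 6.1.* We first finish the refinement. For each $G$, each entry $e$ and each attainable admissible margin, use dynamic programming to find a combination that maximizes $f$ among those containing $e$ and having that margin. Let $f_{\max}$ be the largest value found. Let $W'$ consist of the combinations found with $f\ge f_{\max}-\eta/8$, and put $m'=\exp(f_{\max}-\eta/100)$. The set $W'$ has polynomial size.

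By (4) and Lemma 6.3,
$$\log\mu^\star-\frac\eta{16}-\frac\eta{100}\le f(q^\star)\le f_{\max}\le\log\mu^\star+\frac\eta{100}.$$
Therefore $m'\le\mu^\star\le e^{\eta/4}m'$. Every $q\in W'$ satisfies $\Delta(q)-\max\{\Delta(q),\eta\}/100\le\eta/5$, which gives $\Delta(q)\le\eta/4$.

For each $j$, the combination found for the entry $q_j^\star$ and the margin $g(q^\star)$ has value at least $f(q^\star)$. So it belongs to $W'$. By Lemma 6.3, it satisfies the second witness property at accuracy $\eta/4$. Thus $(W',m')$ is a witness set of accuracy $\eta/4$. By (3) and Lemma 6.4, the whole refinement costs
$$\lesssim\eta^{-3/2}+\varepsilon^{-1}\eta^{-1/2}\lesssim\varepsilon^{-3/2}.$$

Now set $\varepsilon=T^{-2/5}$ and apply Lemma 4.5. If it certifies $\mu^\star\le2\varepsilon$, post a zero-margin vector from then on. Otherwise refine until the accuracy is at most $\varepsilon$, and commit to any witness. In both cases, $R_T\lesssim\varepsilon^{-3/2}+\varepsilon T\lesssim T^{3/5}$. ∎

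## 7 Separation Between the Rates

In this section profit is not normalized. Adding agents whose value is always zero multiplies $P$ by the indicator of a convex set. This preserves $\kappa$-regularity and cannot help the learner, so lower bounds extend to larger markets.

A single MHR buyer forces regret $\Omega(\sqrt T)$. This follows from the $\Omega(\varepsilon^{-2})$ pricing-query bound of [15] by online-to-batch conversion [7, Lemma 3]. A single unrestricted i.i.d. buyer forces $\Omega(T^{2/3})$ [12]. The next result supplies the remaining entries of Table 1.

**Theorem 7.1.** *Every algorithm has regret $\Omega_\kappa(T^{3/5})$ on some instance in each of these settings, even if it sees each agent's decision:*

- *(A) one $\kappa$-regular buyer, for any $\kappa\in(1,\infty)$;*
- *(B) an MHR seller and an independent $\kappa$-regular buyer, for any $\kappa\in(0,\infty)$.*

*Proof.* **Baselines.** In (A), take $c=0$ and acceptance probability $S(x)=\min\{1,1/(2x)\}$ on $[0,1]$. The optimal profit is $\mu_0=1/2$.

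In (B), take $c=1$ and give both agents $S(x)=e^{-2x}$ on $[0,1]$. The profit $(x+x'-1)e^{-2(x+x')}$ attains its maximum $\mu_0=e^{-3}/2$ whenever $x+x'=3/2$.

Both baselines are $\kappa$-regular, and every buyer price $x\in[1/2,1]$ is part of an optimal price vector.

**Perturbations.** Divide $[5/8,7/8]$ into $K=\lceil4T^{1/5}\rceil$ intervals $J_i$ of length $w=1/(4K)$, with left endpoints $x_i$. Fix a smooth $\rho:\mathbb R\to[0,1]$ supported in $(0,1)$ with $\rho(1/2)=1$. In instance $i$, the buyer accepts with probability
$$S_i(x)=S(x)\exp\big(aw^2\rho((x-x_i)/w)\big),$$
where $a>0$ is a small constant.

Write $H=-\log S$. Where $H$ is smooth, $S$ is decreasing if $H'>0$, and $S^{-\kappa}$ is convex if $H''+\kappa(H')^2>0$. On $[5/8,7/8]$ we have $H'\ge1$. The second expression equals $(\kappa-1)/x^2$ in (A) and $4\kappa$ in (B). The perturbation changes $H'$ and $H''$ by $O(a)$, uniformly in $w$. So for small $a=a(\kappa)$, every $S_i$ defines a $\kappa$-regular distribution.

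**Regret.** In instance $i$, the optimal profit is at least $\mu_0(1+aw^2)$. Any round with buyer price outside $J_i$ has expected profit at most $\mu_0$. Let $N_i$ count the rounds with buyer price in $J_i$.

Only those rounds distinguish instance $i$ from the baseline. Each contributes $O(a^2w^4)$ to the KL divergence, because $S\in[e^{-2},4/5]$ on $J_i$. The chain rule and Pinsker's inequality give
$$\mathbb E_iN_i\le\mathbb E_0N_i+O\big(Taw^2\sqrt{\mathbb E_0N_i}\big).$$
Since $\sum_iN_i\le T$, Jensen's inequality yields
$$\frac1K\sum_i\mathbb E_iN_i\le\frac TK+O\big(Ta\sqrt{T/K^5}\big)\le\frac T2$$
for small $a$. Some instance therefore has regret at least $\mu_0aw^2T/2=\Omega_\kappa(T^{3/5})$. ∎

Use (A) when there is one group. When there are several, use (B) with its two agents in different groups. This completes the proof of Theorem 1.1.

## A Appendix: Missing Proof from Section 3

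*Proof of Lemma 3.1.* If $u\ge1$ or some price exceeds one, return $u$ without posting. Otherwise write $P=P(p)$, $g=g(p)$ and $\bar u=\max\{P,u\}$.

Post $p$ repeatedly. After $N=1,2,4,\dots$ rounds, let $\bar P$ be the empirical trade frequency, and form
$$I_N=\{x\in[0,1]:|x-\bar P|\le\sqrt{2xL/N}+L/N\}.$$
By Bernstein's inequality, $P\in I_N$ except with probability $2e^{-L}$. In that case $I_N$ has diameter $O(\sqrt{PL/N}+L/N)$. Stop once $\log\max\{x,u\}$ varies by at most $\theta$ on $I_N$, and return $\max\{\bar P,u\}$.

This happens by $N=O(L/(\bar u\theta^2))$. If $P<u$, it also happens as soon as $I_N\subseteq[0,u]$, hence by $N=O(Lu/(u-P)^2)$. The geometric mean of these two bounds gives $N(\bar u-P)=O(L/\theta)$. The cost is therefore
$$N(\mu^\star-g\bar u)+Ng(\bar u-P)\le O(L)\Big(\frac{(\mu^\star/\bar u-g)_+}{\theta^2}+\frac{g_+}\theta\Big).$$
Since $\bar u\ge u$, the lemma follows. ∎
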